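\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{A Short Proof of the Capacity of Byzantine Consensus\\ in Complete 4-Node Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}

Liang and Vaidya \cite{LV} determined the {\bf capacity} of error-free Byzantine consensus in a synchronous network of four nodes, at most one of them faulty, in which all twelve directed links have positive capacity. It equals the smallest sum of the capacities of two links entering the same node. This report gives a shorter, self-contained proof.

The algorithm of \cite{LV} labels the nodes according to the link capacities and moves among five modes, built from four kinds of check. For fault diagnosis and pipelining it relies on earlier work on broadcast \cite{LVfour,LVinfocom}. Our algorithm repeats a single three-step routine. Two observations make this possible.
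\begin{itemize}
\item Comparing one coded packet on each link already tests, at full rate, whether the fault-free nodes hold the same value. No packet has to be forwarded.
\item The fault-free nodes will hold different values at most three times. So all but the first three alarms on each link can be ignored, and the nodes never need to agree on where the fault lies.
\end{itemize}

Several ingredients are borrowed. The upper bound and the averaging step in Theorem~\ref{thm:three} come from \cite{LV}. An equality check without forwarding appears in \cite{LVlocal}, where the guaranteed rate is half of an undirected minimum cut. Our routine is closest to Algorithm~1 of \cite{LVnew}, which concerns total communication rather than link capacities. From it we take the shrinking set of nodes that use their own inputs while the others decode. Bounding the number of times a slow fallback is used is the principle of dispute control \cite{BH}. Both \cite{LVnew} and \cite{LVlocal} obtain that bound by broadcasting transcripts and maintaining a graph of disputes, which the limit on alarms replaces here.

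In the consensus problem, each of the nodes $P_1,\dots,P_n$ has an infinite sequence of input bits and makes irrevocable decisions on an infinite sequence of output bits. We require:
\begin{itemize}
\item {\em Termination}: each fault-free node eventually decides each output bit.
\item {\em Consistency}: the fault-free nodes have the same output.
\item {\em Validity}: if the fault-free nodes have the same input, then that is their output.
\end{itemize}

\subsection{Models}

The models are those of \cite{LV}. Algorithms are deterministic and must meet the three requirements in every execution.

\subsubsection{Network Model}
The network $G(V,E)$ is synchronous. The link $e_{ij}$ from $P_i$ to $P_j$ has capacity $c_{ij}\ge 0$, meaning that it carries $\lfloor tc_{ij}\rfloor$ bits in time $t$. A bit that is not sent is read as $0$, so silence conveys no extra information. The network is {\em complete} if $c_{ij}>0$ for all $i\ne j$.

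\subsubsection{Adversary Model}
An adversary who knows everything, including the inputs, may seize up to $f$ nodes at times of its choosing and make them behave arbitrarily. Here $1\le f<n/3$. A node is {\em faulty} if it is ever seized, and {\em fault-free} otherwise.

\subsection{Capacity of Consensus}

Let $b(t)$ be the length of the longest output prefix that all fault-free nodes have decided by time $t$. An algorithm achieves {\em throughput} $R$ if $\liminf_{t\to\infty}b(t)/t\ge R$ in every execution. The {\bf capacity} $C_{con}(G)$ is the supremum of the throughputs that can be achieved.

\section{Upper Bound}

Consider the partitions of $V$ into sets $S,\gamma,F$ with $1\le|S|\le f$ and $|F|=f$. Let $I^*$ be the minimum, over these partitions, of the total capacity of the links from $\gamma$ to $S$. We include the argument of \cite{LV} for completeness, with the counting step adapted to infinite inputs.

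\begin{theorem}\label{thm:upper}
Every network with $1\le f<n/3$ satisfies $C_{con}(G)\le I^*$.
\end{theorem}

\begin{proof}
Fix a consensus algorithm and a partition attaining $I^*$. Note that $\gamma\neq\emptyset$. Give the nodes in $S$ the all-zero input and the other nodes an input $x$. Run the algorithm with the links between $S$ and $F$ silenced in both directions. This run can be produced by a faulty $S$, so validity makes $\gamma$ output $x$. It can also be produced by a faulty $F$, so consistency makes $S$ output $x$ too. From now on regard $F$ as the faulty set.

Let $R>I^*$. The decisions made in $S$ by time $t$ depend only on the at most $tI^*$ bits received from $\gamma$. Hence the inputs $x$ for which $b(t)\ge Rt$ have at most $2^{tI^*}$ different prefixes of length $\lceil Rt\rceil$. A uniformly random $x$ has one of these prefixes with probability at most $2^{-t(R-I^*)}$. For large $t_0$, these probabilities sum to less than $1$ over the integers $t\ge t_0$. So some $x$ has $b(t)<Rt$ for all such $t$, and the throughput is at most $R$.
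\end{proof}

\section{Capacity of Complete 4-Node Networks}

We now show that Theorem~\ref{thm:upper} is tight when $n=4$, $f=1$ and the network is complete. In this case
\[
I^*=\min\{c_{ji}+c_{li} : i,j,l \text{ distinct}\}.
\]

We use a Reed--Solomon code. Take an integer $m$ so large that the numbers $k_{ij}=\lfloor mc_{ij}\rfloor$ are positive and sum to at most $2^m$. Choose twelve pairwise disjoint sets $T_{ij}\subset GF(2^m)$ with $|T_{ij}|=k_{ij}$, and put
\begin{equation}\label{eq:k}
k=\min\{k_{ji}+k_{li} : i,j,l \text{ distinct}\}>mI^*-2 .
\end{equation}
Cut each input into {\em blocks} of $km$ bits, and read a block as a polynomial over $GF(2^m)$ of degree less than $k$. The {\em packet} of a block $x$ for link $e_{ij}$ is the list $x|T_{ij}$ of its values on $T_{ij}$. By (\ref{eq:k}), a block is determined by its packets for any two links entering the same node.

\begin{theorem}\label{thm:three}
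Suppose that three nodes hold blocks such that $x_i|T_{ij}=x_j|T_{ij}$ on each of the six links $e_{ij}$ between them. Then the three blocks are equal.
\end{theorem}

\begin{proof}
Grouping the six links by receiver shows that their numbers $k_{ij}$ sum to at least $3k$. Grouping them instead into three opposite pairs gives nodes $P_i,P_j$ with $k_{ij}+k_{ji}\ge k$. The polynomials $x_i$ and $x_j$ agree on $T_{ij}\cup T_{ji}$, so they are equal. The third block $x_l$ agrees with them on $T_{il}\cup T_{jl}$, which also has at least $k$ points.
\end{proof}

To {\em broadcast} a bit we use the method of Lamport, Shostak and Pease \cite{LSP}. The sender keeps its bit and sends it to the other three nodes. Each of them relays it to the other two and adopts the majority of its three copies. If the sender is fault-free, every fault-free receiver has two correct copies. If the sender is faulty, the three receivers are fault-free and see the same three copies. Thus all fault-free nodes adopt the same bit, which is the sender's bit if the sender is fault-free. This takes time $2/c_{\min}$, where $c_{\min}=\min_{i\neq j} c_{ij}>0$. Longer strings are broadcast bit by bit.

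\subsection{The Algorithm}

Initially all four nodes are {\em members}. One of them may later become the {\em follower}, and it then remains so. The follower privately regards two of the three members as its {\em suppliers}. Generation $g=1,2,\dots$ decides the $g$-th output block as follows.

\begin{enumerate}
\item {\bf Exchange.} Each member $P_i$ takes $x_i$ to be its $g$-th input block. If $P_i$ is the follower, it obtains $x_i$ by interpolating the first $k$ values in its suppliers' packets for this generation. Every node $P_i$ sends $x_i|T_{ij}$ to every other node $P_j$.

\item {\bf Check.} For each incoming link $e_{ji}$, node $P_i$ broadcasts one bit saying whether the packet received differs from $x_i|T_{ji}$. A ``yes'' is an {\em alarm} on that link. Over the whole execution, only the first three alarms on each link are {\em heeded}. If no alarm is heeded in this generation, each $P_i$ decides $x_i$ and Step 3 is skipped.

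\item {\bf Audit.} Each member $P_i$ broadcasts $x_i$.
\begin{enumerate}
\item If no three members broadcast the same block, the algorithm {\em halts}: all nodes decide the zero block for this and every later generation.
\item Otherwise, all nodes decide the block $y$ that at least three members broadcast.

If there are four members and one of them broadcast a different block, it becomes the follower and picks any two members as suppliers.

If there already was a follower, it compares the packets from its suppliers with the corresponding packets of $y$. If one differs, it replaces that supplier by the third member.
\end{enumerate}
\end{enumerate}

The membership, the alarm counts and the choice of steps depend only on broadcast values, so the fault-free nodes always agree on them.

\subsection{Correctness}

Call an executed generation {\em split} if two fault-free nodes hold different blocks $x_i$ in it.

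\begin{theorem}\label{thm:split}
Every split generation is audited.
\end{theorem}

\begin{proof}
We first show that at most two split generations end in Step 3(b). Such a generation is of one of two kinds.
\begin{itemize}
\item {\em A member becomes the follower.} This happens at most once.
\item {\em All members broadcast $y$.} Then the fault-free members hold $y$ and have sent packets of $y$. Since the generation is split, there is a fault-free follower whose block is not $y$. So one of its suppliers sent a packet that does not match $y$. That supplier is faulty and is replaced, leaving two fault-free suppliers. Neither is ever replaced, because with three members Step 3(b) is reached only if all of them broadcast $y$. Hence this kind also occurs at most once.
\end{itemize}

Now let $g$ be split, and assume inductively that all earlier split generations were audited. The algorithm has not halted, so they ended in Step 3(b), and there are at most two of them. A link between two fault-free nodes has an alarm only in a split generation. Each such link has therefore had at most two alarms before $g$. Choose three fault-free nodes whose blocks in generation $g$ are not all equal. By Theorem~\ref{thm:three}, some link between them has an alarm in generation $g$, and this alarm is heeded.
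\end{proof}

\begin{theorem}[Correctness of the Algorithm]\label{thm:correct}
With at most one faulty node, the algorithm satisfies consistency and validity.
\end{theorem}

\begin{proof}
The decisions in an audit depend only on broadcast values. A generation without an audit is not split, by Theorem~\ref{thm:split}. Either way, the fault-free nodes decide the same block.

Suppose that the fault-free nodes have the same input, and that they are all members when generation $g$ begins, as is true for $g=1$. Then they all hold the $g$-th block of that input. If there is no audit, they decide it. If there is one, at least three members broadcast this block, so it is decided in Step 3(b) and all fault-free nodes remain members. Validity follows by induction.
\end{proof}

\subsection{Throughput Analysis}

A packet for $e_{ij}$ has $mk_{ij}\le m^2c_{ij}$ bits, so in a {\em slot} of length $m^2$ every link can carry one packet. The follower must hear from its suppliers before it sends. A member's packets depend only on its input, so we let members send one generation early.

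In an initial slot, all nodes send their packets for generation $1$. Each generation $g$ then consists of one slot followed by Steps 2 and 3. In this slot the members send their packets for generation $g+1$, and the follower sends its packets for generation $g$. When a node becomes the follower, the packets it sent early for the next generation are discarded. Every current member was also a member in the previous slot. So the follower has its suppliers' packets when the slot begins, and all packets for generation $g$ have arrived when it ends.

Step 2 broadcasts twelve bits and takes time $\beta=24/c_{\min}$, independent of $m$. An audit takes time at most $\alpha=8km/c_{\min}$. Each audit uses up a heeded alarm, so there are at most $12\cdot3=36$ audits. After a halt, let the nodes write one zero block every $m^2+\beta$ time units. In every execution, block $g$ is then decided at a time between $g(m^2+\beta)$ and $g(m^2+\beta)+m^2+36\alpha$. This proves termination, and with (\ref{eq:k}) it gives
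\[
\lim_{t\to\infty}\frac{b(t)}{t}=\frac{km}{m^2+\beta}>\frac{m^2I^*-2m}{m^2+\beta}.
\]
The right side tends to $I^*$ as $m\to\infty$. Combined with Theorems~\ref{thm:upper} and~\ref{thm:correct}, this proves the theorem of Liang and Vaidya.

\begin{theorem}
In every complete 4-node network $G$ with at most one faulty node, every throughput $R<I^*$ is achieved by a deterministic error-free algorithm, and
\[
C_{con}(G)=I^*=\min\{c_{ji}+c_{li} : i,j,l \text{ distinct}\}.
\]
\end{theorem}

\end{document}
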